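# The sample complexity of detecting controlling nodes of Boolean networks from noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

A node of a Boolean network is usually controlled by a small number $k$ of the $n$ nodes. We study how many uniformly drawn state transitions are needed to find all controlling nodes when every observed bit is flipped with probability $\varepsilon$. Put $\rho=1-2\varepsilon$. For $\tau$-low functions, the known spectral algorithms use on the order of $4^k\rho^{-2\tau-2}\,\tau\ln n$ samples. We show that for large $n$ the optimal number is

$$
\Big(\frac{4}{1+\rho^2}\Big)^{k-\tau}\max\Big\{\frac{4}{1+\rho^2},\frac1{\rho^2}\Big\}^{\tau}\,k\ln n,
$$

up to a factor that depends only on $\varepsilon$. This holds for all $k$, all $\tau$ and all noise rates $0<\varepsilon<1/2$. In particular, the order of the optimum depends on $\tau$ only above the noise rate $0.2113\ldots$. Below this rate, and for 1-low functions at every rate, we also find the exact leading constant as $k$ grows. For unate functions, the upper and lower bounds match for every $n\ge 2k$. Finally, for each $t$ between $\tau$ and $k$, we give an algorithm with running time roughly $n^t$ and show that the resulting trade-off is optimal for correlational statistical queries.

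## 1 Introduction

Inferring a regulatory network from expression data begins with the question of which nodes control which. In the Boolean model, this means finding the essential variables of functions that depend on at most $k$ of their $n$ arguments. Liang et al. [1] approached the problem by estimating mutual information, and Akutsu et al. [2] proved that $O(\log n)$ noiseless samples suffice for fixed $k$. The factor in front of $\log n$ is exponential in $k$. Since measurements are expensive, its true size matters.

Spectral methods give explicit bounds on this factor. Building on Mossel et al. [3], Arpe and Reischuk [4] treated noisy samples of $\tau$-*low* functions, in which every essential variable occurs in a non-zero Fourier coefficient of order at most $\tau$. Schober, Kracht, Heckel and Bossert [5, Theorem 2] showed that thresholding the estimated coefficients finds all essential variables with probability $1-\delta$, in time roughly $n^\tau$, if the number of samples satisfies

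$$
m\ \ge\ 2\cdot 4^k\rho^{-2\tau-2}\ln\frac{2n^\tau}{\delta},\qquad \rho=1-2\varepsilon. \tag{1}
$$

To our knowledge, the exponential factor in Equation 1 has not been improved for this problem.

Several neighbouring questions have been studied. Bshouty et al. [6] related approximate learning under attribute noise to a noisy distance between functions. Beretta et al. [7] found the optimal sample size for approximate, distribution-free feature selection without noise. Aksoylar et al. [8] and Scarlett and Cevher [9] bounded the cost of support recovery in general models by conditional mutual informations, without determining how small these can be for a Boolean function. Valiant [10] reduced the running time of the search for Fourier coefficients, using polynomially many samples.

In this paper, the optimal exponential factor is determined. Let

$$
a=\frac{1+\rho^2}{4},\qquad b=\min\{a,\rho^2\},\qquad 
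\lambda_t=\rho^4\,4^{t-k}\,a^{t-\tau}\,b^{\tau-1}\quad(\tau\le t\le k). \tag{2}
$$

The results are the following.

- In time $O(n^tm)$, all essential variables can be found from $m=O\big(\lambda_t^{-1}(2^t+\ln(n^t/\delta))\big)$ samples (Theorem 1). For unate functions, the term $2^t$ is not needed (Theorem 2).
- Every algorithm needs $\Omega_\varepsilon\big(\lambda_k^{-1}\ln(\binom nk/\delta)\big)$ samples (Theorem 3). This matches the upper bounds at $t=k$, for large $n$ in general and for all $n\ge2k$ in the unate case.
- If $\rho^2>1/3$ or $\tau=1$, the optimal coefficient of $\ln n$ is $(1+o(1))\,k/(2\rho^2a^k)$ as $k\to\infty$ (Theorem 4).
- For $t<k$, a correlational statistical query algorithm cannot improve on $\lambda_t$ by more than a constant factor unless it makes $\Omega(n^{t+1})$ queries (Theorem 5).

At the noise rate $\varepsilon=0.05$ used in [5], the factor in Equation 1 ranges from $4^k$ to about $4.94^k$, depending on $\tau$. The optimal factor is about $2.21^k$ for every $\tau$. The reason for the gain is that a Fourier coefficient of size $2^{1-k}$ never occurs alone. Because the function is integer-valued, further coefficients must be non-zero, and their contributions can be pooled.

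Section 2 fixes the model. Sections 3.1 and 3.2 provide the probabilistic and spectral tools, and Sections 3.3 and 3.4 give the algorithms. Their optimality is proved in Section 3.5, and the bounds are compared in Section 3.6.

## 2 Networks and the inference problem

### 2.1 Boolean networks

A Boolean network on the nodes $[n]=\{1,\dots,n\}$ assigns to each node a function $f:\{-1,+1\}^n\to\{-1,+1\}$, which gives the next state of that node. A variable is *essential* if changing it alone changes $f$ at some input. The set of essential variables is written $\mathrm{var}(f)$, and its elements are the controlling nodes. If $|\mathrm{var}(f)|\le k$, then $f$ is an $(n,k)$-*junta*.

### 2.2 Detection from noisy samples

A sample $(\mathbf X',Y')$ is produced by drawing $\mathbf X$ uniformly, setting $Y=f(\mathbf X)$, and flipping each of the $n+1$ bits independently with probability $\varepsilon$. Throughout, $0<\varepsilon<1/2$ and $1\le\tau\le k\le n$, and these parameters are known.

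An algorithm receives $m$ independent samples and returns a set $\tilde R$. A *detection error* is the event $\tilde R\neq\mathrm{var}(f)$. The *sample complexity* of a class of functions is the least $m$ for which some algorithm has error probability at most $\delta$ on every member of the class. All statements concern a single node. Upper bounds for a whole network follow on replacing $\delta$ by $\delta/n$.

### 2.3 Classes of functions

Write $\chi_U(\mathbf x)=\prod_{i\in U}x_i$ and $\hat f(U)=\mathbb E\{f(\mathbf X)\chi_U(\mathbf X)\}$, so that $f=\sum_U\hat f(U)\chi_U$.

**Definition 1** ([4, 5]). *A function $f$ is $\tau$-low if each $i\in\mathrm{var}(f)$ belongs to a set $U$ with $|U|\le\tau$ and $\hat f(U)\ne0$.*

Every $(n,k)$-junta is $k$-low. Let $\partial_if=\frac12(f|_{x_i=+1}-f|_{x_i=-1})$. This function takes values in $\{-1,0,1\}$, and its Fourier coefficient at a set $S\not\ni i$ is $\hat f(S\cup\{i\})$.

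The function $f$ is *unate* if each $\partial_if$ is either non-negative or non-positive. Unate functions are therefore 1-low. They include the nested canalyzing and linear threshold functions that are common in regulatory models.

## 3 Learning essential variables from noisy samples

### 3.1 Estimating groups of Fourier coefficients

The observed state $\mathbf X'$ is uniform, and independence of the flips gives

$$
c(U):=\mathbb E\{Y'\chi_U(\mathbf X')\}=\rho^{|U|+1}\hat f(U).
$$

The law of a sample is thus determined by the function

$$
r_f(\mathbf x):=\mathbb E\{Y'\mid \mathbf X'=\mathbf x\}=\sum_Uc(U)\chi_U(\mathbf x),
$$

which satisfies $|r_f|\le\rho$. The coefficient $c(U)$ is estimated by $z(U)=m^{-1}\sum_{l=1}^mY_l'\chi_U(\mathbf X_l')$.

**Lemma 1.** *Restrict $z$ and $c$ to a family of $D$ sets, and let $x>0$. For every unit vector $w\in\mathbb R^D$,*

$$
\Pr\{\langle w,z-c\rangle\ge x\}\le\exp\Big(-\frac{mx^2}{2(1+x\sqrt D/3)}\Big). \tag{3}
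$$

*For $0<\gamma<1$,*

$$
\Pr\Big\{\|z-c\|_2\ge \frac{x}{1-\gamma}\Big\}\le\Big(1+\frac2\gamma\Big)^D\exp\Big(-\frac{mx^2}{2(1+x\sqrt D/3)}\Big). \tag{4}
$$

*Proof.* Bernstein's inequality [13, Section 2.7] states the following. If $Z\le M$ and $\mathbb E Z^2\le1$, then the mean of $m$ independent copies of $Z$ exceeds $\mathbb EZ$ by at least $x$ with probability at most $\exp(-mx^2/(2(1+Mx/3)))$.

Take $Z=Y'\sum_Uw_U\chi_U(\mathbf X')$. Then $\mathbb EZ^2=1$ by Parseval's theorem and $|Z|\le\sqrt D$ by the Cauchy–Schwarz inequality. This gives Equation 3.

The unit sphere of $\mathbb R^D$ has a $\gamma$-net with at most $(1+2/\gamma)^D$ points [14, Section 4.2]. For every vector $v$, some net point $w$ satisfies $\langle w,v\rangle\ge(1-\gamma)\|v\|_2$. A union bound gives Equation 4. □

For $L\subseteq R\subseteq[n]$, define the *energy* of $L$ within $R$ and its estimate by

$$
W(R,L)=\sum_{U\subseteq R,\ U\cap L\neq\emptyset}c(U)^2,\qquad 
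\widehat W(R,L)=\sum_{U\subseteq R,\ U\cap L\neq\emptyset}z(U)^2 .
$$

If $L$ contains no essential variable, then $W(R,L)=0$. Up to the factor $\rho^4$, the quantity $W([n],\{i\})$ is the $\rho^2$-stable influence of $i$; see [12].

### 3.2 Spectral properties of $\tau$-low functions

For a real function $g$ on a Boolean cube, put $N(g)=\sum_S\rho^{2|S|}\hat g(S)^2$. Let $g_+$ and $g_-$ be the restrictions of $g$ to $x_j=+1$ and $x_j=-1$. Separating the sets that contain $j$ from those that do not, and then using the parallelogram law, gives

$$
N(g)=\frac14N(g_++g_-)+\frac{\rho^2}{4}N(g_+-g_-) \tag{5}
$$

and

$$
N(g)=\frac{\rho^2}{2}N(g_+)+\frac{\rho^2}{2}N(g_-)+\frac{1-\rho^2}{4}N(g_++g_-). \tag{6}
$$

**Lemma 2.** *Let $g$ be an integer-valued function of $s$ variables with $\hat g(S)\neq0$. Then $N(g)\ge a^{s-|S|}b^{|S|}$.*

*Proof.* Use induction on $s$. For $s=0$, the function is a non-zero integer.

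Suppose that some variable $j$ lies outside $S$. Then $\hat g_+(S)+\hat g_-(S)=2\hat g(S)\neq0$. Hence $g_++g_-$ and at least one of $g_+,g_-$ have a non-zero coefficient at $S$. Their weights in Equation 6 add up to $\rho^2/2+(1-\rho^2)/4=a$, and the induction hypothesis gives the claim.

Otherwise, choose $j\in S$ and put $S'=S\setminus\{j\}$. The numbers $\hat g_+(S')$ and $\hat g_-(S')$ differ, so they are not both zero. Hence at least two of the functions $g_+$, $g_-$, $g_++g_-$ have a non-zero coefficient at $S'$. Any two weights in Equation 6 add up to at least $\min\{a,\rho^2\}=b$, and the induction hypothesis again gives the claim. □

The weaker bound $N(g)\ge b^s$ for $g\ne0$ is also a consequence of Kitaoka's theorem that the minimum of a tensor product of lattices is the product of the minima when one factor has rank at most 43 [11, Chapter 7]. Lemma 2 additionally takes into account where the non-zero coefficient lies.

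**Proposition 1.** *Let $f$ be a $\tau$-low $(n,k)$-junta, $i\in\mathrm{var}(f)$ and $\tau\le t\le k$. There is a set $R\ni i$ with $|R|=t$ and $W(R,\{i\})\ge\lambda_t$.*

*Proof.* Choose $U\ni i$ as in Definition 1, a set $K\supseteq\mathrm{var}(f)$ of size $k$, and a set $R$ of size $t$ with $U\subseteq R\subseteq K$. Regard $\partial_if$ as a function of the variables in $K\setminus\{i\}$, and sum it over all values of the variables in $K\setminus R$. The result is an integer-valued function $g$ of the $t-1$ variables in $R\setminus\{i\}$, and

$$
c(S\cup\{i\})=\rho^2\,2^{t-k}\,\rho^{|S|}\,\hat g(S)\qquad (S\subseteq R\setminus\{i\}). \tag{7}
$$

In particular, $\hat g(U\setminus\{i\})\neq0$. Lemma 2 and $b\le a$ give

$$
W(R,\{i\})=\rho^44^{t-k}N(g)\ge\rho^44^{t-k}a^{t-|U|}b^{|U|-1}\ge\lambda_t. \qquad\square
$$

The exact leading constant requires a bound for large sets $L$ as well. Put $q=1/(1+\rho^2)$, so that $1/4=qa$ and $\rho^2/4=(1-q)a$.

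**Proposition 2.** *Suppose that $\tau=1$ or $\rho^2>1/3$. There is an integer $\ell_0\ge0$, depending only on $\rho$, such that for every $\tau$-low $(n,k)$-junta $f$ and every non-empty $L\subseteq\mathrm{var}(f)$,*

$$
W(\mathrm{var}(f),L)\ \ge\ 4\rho^2a^k\max\{1-q,\ 1-q^{|L|-\ell_0}\}.
$$

*Proof.* In both cases, $\lambda_k=\rho^4a^{k-1}=4\rho^2a^k(1-q)$. The first bound therefore follows from Proposition 1.

For the second bound, let $N_L(g)=\sum_{S\cap L\neq\emptyset}\rho^{2|S|}\hat g(S)^2$. Then $W(\mathrm{var}(f),L)=4\rho^2N_L((1-f)/2)$, where $(1-f)/2$ is regarded as an integer-valued function of $k$ variables. It suffices to prove

$$
N_L(g)\ge a^s(1-q^{\ell-\ell_0}),\qquad \ell=|L|, \tag{8}
$$

for integer-valued functions $g$ of $s$ variables in each of two settings:

- (A) $\hat g(\{j\})\ne0$ for all $j\in L$, and $\ell_0=0$.
- (B) $\beta:=\rho^2/a>1$, the function $g$ depends on at least one variable in $L$, and $\ell_0$ is the least integer with $\beta^{\ell_0}\ge4$.

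Equation 8 is trivial for $\ell\le\ell_0$, and we proceed by induction on $\ell$. Choose $j\in L$ on which $g$ depends. Put $L'=L\setminus\{j\}$, $u=g_++g_-$ and $v=g_+-g_-\neq0$. As in Equation 5,

$$
N_L(g)=qa\,N_{L'}(u)+(1-q)a\,N(v). \tag{9}
$$

Lemma 2 gives $N(v)\ge a^{s-1}$, because $\hat v(\emptyset)\neq0$ in setting (A) and $b=a$ in setting (B). If $(u,L')$ satisfies the hypothesis of the same setting, then Equation 9 gives

$$
N_L(g)\ge a^s\big(q(1-q^{\ell-1-\ell_0})+1-q\big)=a^s(1-q^{\ell-\ell_0}).
$$

This always applies in setting (A). It remains to treat setting (B) when $u$ depends on no variable in $L'$.

If all values of $v$ are even, Lemma 2 applied to $v/2$ gives $N(v)\ge4a^{s-1}$. Hence $N_L(g)\ge\rho^2a^{s-1}\ge a^s$.

Otherwise, $v$ is odd at some point. Since $v\equiv u\pmod2$, it stays odd when the variables in $L'$ are changed. All $2^{\ell-1}$ restrictions of $v$ obtained by fixing the variables in $L'$ are therefore non-zero. Apply Equation 6 to each variable in $L'$, discarding its last term, and then apply Lemma 2 to the restrictions. This gives $N(v)\ge\rho^{2(\ell-1)}a^{s-\ell}$, so that $N_L(g)\ge a^s\beta^\ell/4\ge a^s$. □

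### 3.3 The $t$-ENERGY algorithm

Proposition 1 suggests comparing the estimated energy of a variable with a threshold.

> **Algorithm 1: $t$-ENERGY**
>
> 1. Set $\tilde R\leftarrow\emptyset$.
> 2. For each $R\subseteq[n]$ with $|R|=t$ and each $i\in R$, add $i$ to $\tilde R$ if $\widehat W(R,\{i\})\ge\lambda_t/4$.
> 3. Return $\tilde R$.

For one pair $(R,i)$, the estimates are obtained from a histogram and a fast Walsh–Hadamard transform in $O(tm+t2^t)$ operations. There are $t\binom nt$ pairs, so the total is $O(n^tm)$.

**Theorem 1.** *Let $f$ be a $\tau$-low $(n,k)$-junta, let $\tau\le t\le k$, and let*

$$
m\ \ge\ \frac{35}{\lambda_t}\Big(2^t+\ln\frac{t\binom nt}{\delta}\Big).
$$

*Then Algorithm 1 returns $\mathrm{var}(f)$ with probability at least $1-\delta$.*

*Proof.* For a pair $(R,i)$, consider the $D=2^{t-1}$ sets $U$ with $i\in U\subseteq R$. Since $b\le a\le1/2$, we have $D\lambda_t\le1$. Equation 4 with $\gamma=1/2$ and $x=\sqrt{\lambda_t}/4$ gives

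$$
\Pr\{\|z-c\|_2\ge\sqrt{\lambda_t}/2\}\le5^De^{-m\lambda_t/35}\le\frac{\delta}{t\binom nt}.
$$

With probability at least $1-\delta$, none of these events occurs. If $i$ is not essential, then $c=0$ on each of its families, and $i$ is never added. If $i$ is essential, the set $R$ of Proposition 1 has $\|z\|_2>\sqrt{\lambda_t}/2$, and $i$ is added. □

Each $|c(U)|$ is non-decreasing in $\rho$. Theorem 1 therefore remains valid when $\varepsilon$ is only an upper bound on the noise rate.

### 3.4 An algorithm for networks of any size

The term $2^t$ in Theorem 1 pays for testing all directions in a space of dimension $2^{t-1}$. It can be avoided by testing only a few directions.

Fix $(R,i)$, put $s=t-1$, and index the coefficient at $S\cup\{i\}$ by $S\subseteq R\setminus\{i\}$. Let $\mathcal D$ consist of the $2^s$ standard basis vectors and the unit vectors

$$
w^{\eta,\mathbf x}_S=\frac{\eta^{|S|}\chi_S(\mathbf x)}{(1+\eta^2)^{s/2}},\qquad \eta\in\{\rho,1/\rho\},\quad \mathbf x\in\{-1,+1\}^{R\setminus\{i\}}.
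$$

> **Algorithm 2: $t$-SCAN$_\mu$**
>
> 1. Set $\tilde R\leftarrow\emptyset$.
> 2. For each $R\subseteq[n]$ with $|R|=t$ and each $i\in R$, add $i$ to $\tilde R$ if $\max_{w\in\mathcal D}|\langle w,z\rangle|\ge\sqrt\mu/2$.
> 3. Return $\tilde R$.

Two further transforms give all the inner products, so the running time is again $O(n^tm)$.

**Theorem 2.** *Let $f$ be a $\tau$-low $(n,k)$-junta and $\tau\le t\le k$. Put $\mu=\rho^44^{t-k}\alpha^{t-1}$, where $\alpha$ is chosen in one of the following ways:*

1. *$\alpha=a$, if $f$ is unate;*
2. *$\alpha=\rho^2/(1+\rho^2)$, with no further assumption;*
3. *$\alpha=\rho^2$, if $\rho\le1/2$.*

*Then Algorithm 2 returns $\mathrm{var}(f)$ with probability at least $1-\delta$, provided that*

$$
m\ \ge\ \frac{10}{\mu}\ln\frac{3t\,2^t\binom nt}{\delta}.
$$

*Proof.* Let $i$ be essential, and take $R$ and $g\neq0$ from the proof of Proposition 1. We first find $w\in\mathcal D$ with $|\langle w,c\rangle|\ge\sqrt\mu$. By Equation 7, this amounts to

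$$
\Big|\sum_Sw_S\,\rho^{|S|}\hat g(S)\Big|\ge\alpha^{s/2}. \tag{10}
$$

Choose $\mathbf x$ with $|g(\mathbf x)|\ge1$.

In case 1, take $w=w^{\rho,\mathbf x}$. The sum in Equation 10 equals

$$
(1+\rho^2)^{-s/2}\sum_{\mathbf y}g(\mathbf y)\prod_j\frac{1+\rho^2x_jy_j}{2}.
$$

Since $f$ is unate, $g$ does not change sign. The term $\mathbf y=\mathbf x$ alone contributes at least $a^{s/2}$ in absolute value.

In case 2, take $w=w^{1/\rho,\mathbf x}$. The sum equals $(1+\rho^{-2})^{-s/2}g(\mathbf x)=\alpha^{s/2}g(\mathbf x)$.

In case 3, let $S$ be minimal under inclusion with $\hat g(S)\ne0$. Summing $g$ over the variables outside $S$ gives the integer-valued function $2^{s-|S|}\hat g(S)\chi_S$. Hence $\rho^{|S|}|\hat g(S)|\ge\rho^{|S|}2^{|S|-s}\ge\rho^s$, and the basis vector at $S$ satisfies Equation 10.

In all cases $\alpha\le1/2$, so $2^s\mu\le1$. Equation 3, applied to $w$ and $-w$, gives

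$$
\Pr\{|\langle w,z-c\rangle|\ge\sqrt\mu/2\}\le2e^{-m\mu/10}.
$$

There are at most $3\cdot2^{t-1}t\binom nt$ triples $(R,i,w)$. With probability at least $1-\delta$, none of these deviations occurs, and then exactly the essential variables are added. □

Take $t=\tau$ in case 2. Since $3\tau2^\tau\binom n\tau\le12n^\tau$, it follows that

$$
m\ \ge\ \frac52\,a^{\tau-1}\cdot4^k\rho^{-2\tau-2}\ln\frac{12n^\tau}{\delta} \tag{11}
$$

samples suffice in time $O(n^\tau m)$. Up to a constant, this improves Equation 1 by the factor $a^{\tau-1}\le2^{1-\tau}$, for every $n$ and with the same exponent of $n$ in the running time.

Whether $n^\tau$ can be replaced by $n$ in Equation 1 is a point of disagreement between [4] and [5]. Since $\tau a^{\tau-1}\le1$, Equation 11 shows that a bound of that form does hold for Algorithm 2: it suffices to take $m\ge\frac52\,4^k\rho^{-2\tau-2}\ln(12n/\delta)$.

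### 3.5 Optimality of the algorithms

Let $A_V(\mathbf x)=\prod_{j\in V}(1+x_j)/2$. Its Fourier coefficients equal $2^{-|V|}$ on the subsets of $V$ and vanish elsewhere. The next lemma provides functions that are hard to tell apart.

**Lemma 3.** *There are a function $r_0$ and, for each $k$-set $K\subseteq[n]$, a $\tau$-low function $f_K$ with $\mathrm{var}(f_K)=K$ such that the following holds. The difference $d_K=r_{f_K}-r_0$ depends only on the variables in $K$, satisfies $|d_K|\le2$, and obeys*

$$
\sum_{U\subseteq R}\hat d_K(U)^2\le\frac{3\lambda_t}{\rho^2}\qquad\text{whenever }\tau\le t\le k,\ R\subseteq K,\ |R|\le t. \tag{12}
$$

*If $\tau=1$, the functions $f_K$ are unate.*

*Proof.* Suppose first that $\tau=1$ or $b=a$. Take the unate function $f_K=1-2A_K$ and $r_0=\rho$. The sum in Equation 12 is

$$
4^{1-k}\rho^2(1+\rho^2)^{|R|}\le\frac{4a\lambda_t}{\rho^2}\le\frac{2\lambda_t}{\rho^2}.
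$$

Now let $\tau\ge2$ and $b=\rho^2<a$, and take $r_0=0$. If $\tau=k$, take $f_K=\chi_K$. The sum is then at most $\rho^{2k+2}=\lambda_k$.

If $\tau<k$, partition $K$ into sets $P$ and $V$ with $|P|=\tau-1$, and take

$$
f_K=\chi_K(1-2A_V)=\chi_K-2\chi_PA_V .
$$

This function is $\pm1$-valued. Its non-zero coefficients are $-2^{\tau-k}$ at the sets $P\cup S$ with $S\subsetneq V$, and $1-2^{\tau-k}$ at $K$. As $|V|\ge2$, the sets $P\cup\{j\}$ with $j\in V$ show that $f_K$ is $\tau$-low and that $\mathrm{var}(f_K)=K$.

The sets $U\ne K$ contribute at most

$$
4^{\tau-k}\rho^{2\tau}(1+\rho^2)^{t-\tau+1}=\frac{4a\lambda_t}{\rho^2}\le\frac{2\lambda_t}{\rho^2}
$$

to the sum. The set $K$ can occur only if $t=k$, and it contributes at most $\rho^{2k+2}\le\lambda_k$. □

#### 3.5.1 A lower bound for all algorithms

**Theorem 3.** *Let $n>k$ and $\delta\le1/4$. Every algorithm with error probability at most $\delta$ on all $\tau$-low $(n,k)$-juntas uses*

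$$
m\ \ge\ \frac{\rho^2(1-\rho^2)}{96\,\lambda_k}\,\ln\frac{\binom nk}{\delta}
$$

*samples. For $\tau=1$, this holds even if the function is known to be unate.*

*Proof.* Let $P_K$ be the law of one sample of $f_K$. The Kullback–Leibler divergence between $\pm1$-valued variables with means $u$ and $v$ is at most their $\chi^2$-divergence, which is $(u-v)^2/(1-v^2)$. Since $|r_f|\le\rho$, Equation 12 with $t=k$ gives

$$
\mathrm{KL}(P_K\|P_{K'})\le\frac{\mathbb E(d_K-d_{K'})^2}{1-\rho^2}\le\frac{12\lambda_k}{\rho^2(1-\rho^2)} .
$$

Put $M=\binom nk\ge2$ and fix $K'$. On samples of $f_{K'}$, some $K\neq K'$ is returned with probability at most $\delta/(M-1)$. On samples of $f_K$, this set is returned with probability at least $1-\delta$. The data processing inequality gives

$$
m\,\mathrm{KL}(P_K\|P_{K'})\ \ge\ (1-\delta)\ln\frac{M-1}{\delta}-\ln2\ \ge\ \frac14\ln\frac{M-1}{\delta}\ \ge\ \frac18\ln\frac M\delta .
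$$

Combining the two estimates proves the theorem. □

**Corollary 1.** *Let $n\ge2k$, $\delta\le1/4$ and $H=\ln(\binom nk/\delta)$. The sample complexity lies between $\frac{\rho^2(1-\rho^2)}{96}\,H/\lambda_k$ and $\lceil105\,H/\lambda_k\rceil$ for each of the following classes:*

1. *the $\tau$-low $(n,k)$-juntas, for any $\tau$ and $\varepsilon$, if $H\ge2^k$;*
2. *the unate $(n,k)$-juntas, with $\tau=1$ in Equation 2;*
3. *all $(n,k)$-juntas, with $\tau=k$, if $\varepsilon\ge1/4$.*

*Proof.* The lower bound is Theorem 3. For the upper bounds, take $t=k$ and note that $k\le2^k\le\binom nk$. The first class is covered by Theorem 1. The other two are covered by cases 1 and 3 of Theorem 2, in which $\mu=\lambda_k$. □

#### 3.5.2 The exact leading constant

Let $\Gamma(k,\tau,\varepsilon)$ be the infimum of all $C$ for which $\lceil C\ln n\rceil$ samples allow the worst-case error probability over the $\tau$-low $(n,k)$-juntas to tend to zero as $n\to\infty$. Equation 1 gives $\Gamma\le2\tau4^k\rho^{-2\tau-2}$.

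**Theorem 4.** *Fix $\varepsilon$, and suppose that $\tau=1$ or $\rho^2>1/3$. As $k\to\infty$, uniformly in the admissible values of $\tau$,*

$$
\Gamma(k,\tau,\varepsilon)=(1+o(1))\,\frac{k}{2\rho^2}\Big(\frac4{1+\rho^2}\Big)^k .
$$

*Proof. Upper bound.* False sets are counted according to their number of wrong variables, as in [8, 9]. Let $k$ be so large that $(1-q)k>\ell_0$, and put

$$
\omega=\frac{4\rho^2a^k}{k}\big(1-q^{(1-q)k-\ell_0}\big).
$$

Then $W(\mathrm{var}(f),L)\ge|L|\,\omega$ for every non-empty $L\subseteq\mathrm{var}(f)$. This follows from the first bound of Proposition 2 when $|L|\le(1-q)k$, and from the second bound otherwise.

Fix $0<\gamma<1$. Call a set $R$ with $1\le|R|\le k$ *accepted* if

$$
\widehat W(R,L)\ge(1-\gamma)^2|L|\,\omega\qquad\text{for all non-empty }L\subseteq R .
$$

The algorithm returns the union of the accepted sets.

Keep $k$ fixed and let $n\to\infty$ with $m=\lceil C\ln n\rceil$. The test of $\mathrm{var}(f)$ involves at most $2^k$ estimates, each of variance at most $1/m$. Hence $\mathrm{var}(f)$, if non-empty, is accepted with probability tending to one, uniformly in $f$.

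There are at most $2^kn^\ell$ sets $R$ for which $L=R\setminus\mathrm{var}(f)$ has size $\ell\ge1$. For each of them, $W(R,L)=0$. Apply Equation 4 with $D\le2^k$ and $x=(1-\gamma)^2\sqrt{\ell\omega}$. Here $x\sqrt D/3\le\zeta:=(2a)^{k/2}$. The probability that any such set is accepted is at most

$$
\sum_{\ell=1}^k2^k\Big(1+\frac2\gamma\Big)^{2^k}n^\ell\exp\Big(-\frac{m(1-\gamma)^4\ell\,\omega}{2(1+\zeta)}\Big).
$$

This tends to zero if $C>2(1+\zeta)/((1-\gamma)^4\omega)$. Since $\gamma$ is arbitrary, $\Gamma\le2(1+\zeta)/\omega$. As $2a<1$ and $q<1$, this bound is $(1+o(1))\,k/(2\rho^2a^k)$.

*Lower bound.* Let $k\ge4$, $h=\lceil\sqrt k\rceil$ and $B=[h]$. For each $k$-set $K\supseteq B$, consider

$$
f=\chi_B(1-2A_K)=\chi_B-2A_K .
$$

We have $\hat f(\{j\})=-2^{1-k}$ for all $j\in K$, so $f$ is 1-low and $\mathrm{var}(f)=K$. Moreover,

$$
r_f(\mathbf x)-r_{\chi_B}(\mathbf x)=-2\rho\prod_{j\in K}\frac{1+\rho x_j}{2},
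$$

and this difference has mean square $4\rho^2a^k$. Both $|r_f|$ and $|r_{\chi_B}|$ are bounded by $\xi=\rho^{h+1}+2((1+\rho)/2)^k$, which tends to zero as $k\to\infty$. Assume that $\xi<1$.

The divergence between $\pm1$-valued variables with means $u$ and $v$ has second derivative $1/(1-u^2)$ in $u$, and it vanishes together with its first derivative at $u=v$. For $|u|,|v|\le\xi$, it is therefore at most $(u-v)^2/(2(1-\xi^2))$. Thus one sample of $f$ has divergence at most $2\rho^2a^k/(1-\xi^2)$ from one sample of $\chi_B$.

Choose $K\supseteq B$ uniformly. The mutual information between $K$ and the samples is at most their average divergence from any fixed law. Fano's inequality then shows that an algorithm with error probability $\delta$ satisfies

$$
\frac{2\rho^2a^k}{1-\xi^2}\,m\ \ge\ (1-\delta)\ln\binom{n-h}{k-h}-\ln2 .
$$

Letting $n\to\infty$ and $\delta\to0$ gives $\Gamma\ge(k-h)(1-\xi^2)/(2\rho^2a^k)$. □

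#### 3.5.3 Running time versus number of samples

The optimal sample size is reached at $t=k$. To see whether the loss for smaller $t$ is necessary, consider the correlational form of the statistical query model of Kearns [15]. A *query* is a real function $\varphi$ with $\mathbb E\,\varphi(\mathbf X)^2\le1$. An oracle of *tolerance* $\sigma$ may answer with any number within $\sigma$ of

$$
\mathbb E\{Y'\varphi(\mathbf X')\}=\sum_U\hat\varphi(U)c(U).
$$

Queries may be adaptive and may involve all $n$ variables. Tolerance $\sigma$ corresponds to the standard error of an average of $\sigma^{-2}$ samples. The proof below uses the Parseval argument of Blum et al. [16], together with a count of overlaps like that used for planted bicliques by Feldman et al. [17].

**Theorem 5.** *Fix $\varepsilon$ and $\tau\le t<k$, and let $n\to\infty$.*

1. *If $\sigma<\sqrt{\lambda_t}/4$, then $O(n^t)$ queries suffice to find $\mathrm{var}(f)$ for every $\tau$-low $(n,k)$-junta.*
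2. *If $\sigma\ge2\sqrt{\lambda_t}/\rho$, then every algorithm that succeeds with probability at least $1/2$, for all such functions and all valid oracles, needs $\Omega(n^{t+1})$ queries.*

*Proof.* For the first part, fix a $1/2$-net of the unit sphere in dimension $2^{t-1}$. For each pair $(R,i)$ and each net point $w$, query $\sum_{i\in U\subseteq R}w_U\chi_U$. If $i$ is not essential, all answers are below $\sqrt{\lambda_t}/4$. If $i$ is essential, Proposition 1 shows that some answer is at least $\sqrt{\lambda_t}/2-\sigma>\sqrt{\lambda_t}/4$.

For the second part, use the functions of Lemma 3 with a uniformly random $k$-set $K$. Put $\theta=2^{-k-3}\sqrt{\lambda_t}$. Given a query $\varphi$, let $J$ be the union of all sets $U$ with $|U|\le k$ and $|\hat\varphi(U)|\ge\theta$. By Parseval's theorem, $|J|\le k/\theta^2$, a bound independent of $n$.

Suppose that $|K\cap J|\le t$. Apply the Cauchy–Schwarz inequality and Equation 12 to the subsets of $K\cap J$. Every other subset $U$ of $K$ has $|\hat\varphi(U)|<\theta$. Hence

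$$
|\mathbb E\{\varphi\, d_K\}|\le\frac{\sqrt{3\lambda_t}}{\rho}+2^{k+1}\theta\le\frac{2\sqrt{\lambda_t}}{\rho}\le\sigma .
$$

The value $\mathbb E\{\varphi\,r_0\}$ is therefore a valid answer unless $|K\cap J|>t$. That event has probability at most $\binom{|J|}{t+1}(k/n)^{t+1}=O(n^{-t-1})$.

Let the oracle answer $\mathbb E\{\varphi\,r_0\}$ whenever this is valid. Fix the random bits of an algorithm that makes at most $Q$ queries, and run it on the answers $\mathbb E\{\varphi\,r_0\}$. The queries and the output of this run do not depend on $K$. The true run agrees with it except with probability $O(Qn^{-t-1})$. The success probability is thus at most $\binom nk^{-1}+O(Qn^{-t-1})$, which proves the claim. □

In particular, for $\tau=1$ the factor $4^k$ in Equation 1 is optimal in this model as long as $o(n^2)$ queries are made. In general, each further factor $n$ in the number of queries reduces $\lambda_t^{-1}$ by the factor $1+\rho^2$, until $t=k$.

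### 3.6 Comparison of the bounds

For large $n$, each bound has the form $G^k\ln n$, up to factors polynomial in $k$. Table 1 lists the base $G$. It includes the 1-low and $\lceil 2k/3\rceil$-low classes proposed in [5] as models of regulatory functions.

**Table 1. Base of the exponential factor in the number of samples (rounded).**

| $\varepsilon$ | $\tau$ | Equation 1, time $n^\tau$ | Theorem 1, time $n^\tau$ | Optimum |
|---|---|---|---|---|
| 0.05 | $1$ | 4 | 4 | 2.21 |
| 0.05 | $\lceil 2k/3\rceil$ | 4.60 | 2.69 | 2.21 |
| 0.05 | $k$ | 4.94 | 2.21 | 2.21 |
| 0.25 | $1$ | 4 | 4 | 3.20 |
| 0.25 | $\lceil 2k/3\rceil$ | 10.08 | 4 | 3.71 |
| 0.25 | $k$ | 16 | 4 | 4 |

## 4 Conclusion

For large networks, the number of noisy samples needed to detect all controlling nodes of a $\tau$-low function has been determined up to a factor that depends only on the noise rate. Below the rate $(1-1/\sqrt3)/2=0.2113\ldots$, a conjunction is, up to such a factor, as hard as any function of $k$ variables. Above this rate, harder functions are obtained by combining a conjunction with a parity, and lowness limits the length of that parity.

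Two gaps remain. First, the exact leading constant is not determined for $\tau\ge2$ and $\rho^2\le1/3$. Second, outside cases 2 and 3 of Corollary 1, the bounds are shown to match only when $\ln(\binom nk/\delta)\ge2^k$. At low noise, the second gap is small. For $\rho^2\ge1/3$ and every $n\ge2k$, Theorems 2 and 3 differ by a factor $O_\varepsilon(\kappa^k)$, where $\kappa=(1+\rho^2)^2/(4\rho^2)$. At $\varepsilon=0.05$, one has $\kappa<1.012$.
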